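# On the Tolerance and Adaptivity Needed to Learn Shuffle Ideals

Claude

*Autonomous unpublished manuscript*

## Abstract

The shuffle ideal of a pattern $u$ consists of the strings that contain $u$ as a subsequence. Angluin, Aspnes, Eisenstat and Kontorovich learn it from statistical queries about uniformly random strings of length $n$. Their algorithm recovers one symbol per round and, when the labels are balanced, uses tolerance of order $n^{-1/2}$. We show that both features are nearly optimal over every fixed alphabet of at least two symbols. First, for tolerance $\tau$ between $n^{-1/2}$ and a small constant, learning to a small constant error requires $\exp(\Omega(\tau^2n))$ queries, and $\exp(O(\tau^2n\log(1/\tau)))$ queries suffice. Second, at tolerance of order $n^{-1/2}$, reaching a suitable inverse polylogarithmic error with polynomially many queries requires $n/\mathrm{polylog}(n)$ rounds. A polynomial lower bound on rounds persists at tolerance $n^{-a}$ for $1/2<a<2/3$, with a correspondingly smaller error. The lower bounds are unconditional and allow randomized algorithms and arbitrary hypotheses.

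**Keywords:** statistical queries, adaptivity, lower bounds, shuffle ideals, subsequences, uniform distribution

## 1. Introduction

Many learning algorithms use their data only to estimate averages. The statistical query (SQ) model of Kearns (1998) describes such algorithms and lets us measure three costs: how many averages are requested, how accurate they must be, and how often the learner waits for answers before choosing its next requests. The last of these, the number of rounds, limits the benefit of parallelism. For example, one step of gradient descent on an expected loss is one round, however many parameters are updated.

Lower bounds on the number of queries go back to Kearns (1998) and Blum et al. (1994), and general characterizations were given by Szörényi (2009) and Feldman (2017). Less is known about rounds. Kasiviswanathan et al. (2011) constructed a class, the masked parities, that separates one round from two under the uniform distribution. Daniely and Feldman (2019) showed that halfspaces and decision lists require adaptivity in the distribution-free setting.

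Shuffle ideals are a natural class for which these questions arise. Angluin et al. (2013) proved hardness results for them under general distributions, and gave an SQ algorithm for the uniform distribution on strings of length $n$. Over an alphabet of size $s$, their Theorem 4 identifies a pattern of known length $L$ with $O(Ls)$ queries, asked in $L$ rounds. In the balanced case $L=\lfloor n/s\rfloor$ the tolerance is $\Theta(n^{-1/2})$. Each round locates the known prefix in the example and tests the symbol that follows it.

Chen (2014) extended this positive result to independent and identically distributed symbols and to Markovian distributions. DiCicco and Reichman (2021) studied the sample and communication complexity of subsequence containment, and Mousawi et al. (2026) studied membership and contrastive queries. Attias et al. (2025) proved conditional hardness under the uniform distribution for the larger class of regular expressions. To our knowledge, earlier work does not rule out learning shuffle ideals under the uniform distribution with polynomially many queries of much coarser tolerance, or with the same tolerance in a few rounds.

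In this paper we rule out both. In Section 3 we construct patterns whose leftmost embeddings move as coalescing random walks. We then bound the effect of biasing a random pattern in terms of the relative entropy of the bias. In Section 4 we show that learning to a small constant error with tolerance $\tau$ takes $\exp(\Omega(\tau^2n))$ queries. For $\tau$ between $n^{-1/2}$ and a small constant, we give an algorithm matching this exponent up to a factor $O(\log(1/\tau))$. The largest tolerance that permits polynomially many queries is therefore $n^{-1/2}$, up to a factor $O(\sqrt{\log n})$.

In Section 5 we consider polynomially many queries of tolerance $\tau\le n^{-1/2}$. We show that reaching error $\tau\sqrt n/\mathrm{polylog}(n)$ takes $\tau^6n^4/\mathrm{polylog}(n)$ rounds. Thus, at its own tolerance, the exact algorithm of Angluin et al. cannot be parallelized by more than a polylogarithmic factor.

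## 2. Preliminaries

The alphabet $\Sigma$ has fixed size $s\ge2$ and contains $0$ and $1$. We assume that $n$ is sufficiently large. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $s$, unless a subscript indicates otherwise.

Write $u\sqsubseteq x$ if $u$ is a subsequence of $x$. The *leftmost span* of $u$ in $x$ is the shortest prefix of $x$ containing $u$ as a subsequence, and the *rightmost span* is the shortest such suffix. For $u\in\Sigma^L$ with $L\le n$, let $f_u:\Sigma^n\to\{0,1\}$ be the indicator of $u\sqsubseteq x$. The example $x$ is always uniform, and we regard it as the beginning of an infinite uniform string.

A *query* is a function $\chi:\Sigma^n\times\{0,1\}\to[-1,1]$. An oracle of tolerance $\tau$ answers with any number within $\tau$ of $\mathbf E\chi(x,f_u(x))$. In each *round* the algorithm submits a list of queries and then receives their answers. The algorithm knows $n$ and $L$, may be randomized, and has unlimited computation. It *learns to error $\varepsilon$* if, for every target and every oracle, with probability at least $2/3$ it outputs a Boolean function $h$ with $\Pr[h\ne f_u]\le\varepsilon$.

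Pad $u$ to an infinite string, and let $J_t$ be the length of its longest prefix that is a subsequence of $x_1\cdots x_t$. As Angluin et al. (2013) observe, each symbol of $x$ increases $J_t$ with conditional probability $1/s$. Hence, for $t\le n$,
$$\mathbf E[f_u\mid x_1,\dots,x_t]=H(t,J_t),\qquad H(t,j)=\Pr[\mathrm{Bin}(n-t,1/s)\ge L-j].$$

Let $v,v'\in\Sigma^\ell$, where $\ell\le L$, have counters $J_t,J'_t$. Let $\zeta$ be the first time that either counter reaches $\ell$, or $n$ if that is smaller, and put
$$\Delta(v,v')=\mathbf E\,|H(\zeta,J_\zeta)-H(\zeta,J'_\zeta)|.$$
If $u,u'\in\Sigma^L$ extend $v,v'$, then conditioning on $x_1,\dots,x_\zeta$ gives $\Pr[f_u\neq f_{u'}]\ge\Delta(v,v')$.

Let $\delta(v,v')$ be $\ell$ minus the length of a longest common subsequence of $v$ and $v'$. Choosing the symbols to delete and insert shows that
$$|\{v':\delta(v,v')\le k\}|\le(3sn/k)^{2k}\qquad(0<k\le n).\tag{1}$$

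**Lemma 1** *Fix $K\ge4$. If $|L-n/s|\le K\sqrt n$ and $\ell\le(1-1/K)L$, then all $v,v'\in\Sigma^\ell$ satisfy $\Delta(v,v')\ge c_K\sqrt{\delta(v,v')/n}$.*

**Proof** Let $k=\delta(v,v')\ge1$, and call a step a *split* if exactly one counter advances. The steps at which both advance spell a common subsequence. The time $t$ of the $k$th split is therefore no later than the first time a counter reaches $\ell$.

The difference $J_t-J'_t$ is a sum of $k$ independent uniform signs. By the Paley–Zygmund inequality, it has absolute value at least $\sqrt k/2$ with probability at least $3/16$. By Kolmogorov's inequality, both counters stay within $4\sqrt n$ of their means up to time $n$, except with probability $1/32$.

When both events occur, $t\le(1-1/(2K))n$. For $j$ between the two counters, the local limit theorem gives
$$H(t,j+1)-H(t,j)=\Pr[\mathrm{Bin}(n-t,1/s)=L-j-1]\ge c_K/\sqrt n.$$
So the two values of $H$ differ by at least $c_K\sqrt{k/n}$ in expectation at time $\min(t,n)\le\zeta$. Their absolute difference is a bounded submartingale, and the lemma follows. ■

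## 3. Patterns That Move as Coalescing Walks

Throughout this section $L=\lfloor n/s\rfloor$.

### 3.1 Constructing the Patterns

A *frame* consists of two strings $p,p'$, each of length at least $L/4$, and disjoint *windows* $W_1<\dots<W_N$ in $\{1,\dots,B\}$. Each window is a set of $g\ge2$ consecutive integers, and $|p|+|p'|+2B+N+1=L$. A choice of *marks* $w\in W_1\times\dots\times W_N$ defines the pattern
$$u(w)=p\,1\,v_1\cdots v_B\,p',\qquad v_j=\begin{cases}001&\text{if }j\in\{w_1,\dots,w_N\},\\01&\text{otherwise.}\end{cases}$$
For example, with $B=4$, the windows $\{1,2\},\{3,4\}$ and marks $(1,4)$ give $p\,1\,001\,01\,01\,001\,p'$. Reversing all patterns of a frame produces another frame, with reflected windows. Reversal also preserves $\sqsubseteq$ and the distribution of $x$.

Let $U$ be the uniform distribution on choices of marks. For any distribution $\mu$ on these choices, put $f_\mu=\mathbf E_{w\sim\mu}f_{u(w)}$. The value $Q(w)=\mathbf E\chi(x,f_{u(w)}(x))$ of a query satisfies
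$$|\mathbf E_\mu Q-\mathbf E_\nu Q|\le2\,\mathbf E|f_\mu-f_\nu|.\tag{2}$$

Let $t_0$ be the length of the leftmost span of $p1$ in $x$. After $t_0$, ignore all symbols other than $0$ and $1$, and number the maximal runs of zeros. Let $t_a$ be the position of the first $1$ after run $a$. Put $\xi_a=1$ if run $a$ has length one, and $\xi_a=0$ otherwise. The $\xi_a$ are independent fair bits. We supply further independent fair bits $\xi_a$ for $a\le0$.

Matching $01$ takes the leftmost embedding from $t_{a-1}$ to $t_a$. Matching $001$ takes it to $t_{a+\xi_a}$. Thus the leftmost span of $p1v_1\cdots v_B$ has length $t_{B+D_N}$, where the *delay* is defined by
$$D_0=0,\qquad D_i=D_{i-1}+\xi_{w_i+D_{i-1}}.$$
The indices read in this recursion strictly increase, so $D_i$ has law $\mathrm{Bin}(i,1/2)$ for every fixed $w$. For a nonnegative measure $\mu$ on choices of marks and $y\in\mathbb Z$, define
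$$F_i^\mu(y)=\mu\{w:D_i\le y\},\qquad \rho_i^\mu(y)=\mu\{w:D_i=y\}.$$
These are random variables that depend on $\xi$. A superscript $w$ stands for the point mass at $w$.

**Lemma 2** *Let $\mu,\nu$ be distributions and let $X=F_N^\mu-F_N^\nu$. For $r\in\{1,2\}$,*
$$\mathbf E|f_\mu-f_\nu|^r\le\frac C{\sqrt n}\sum_y\mathbf E|X(y)|^r.$$

**Proof** Let $\Phi(t)$ be the difference between the $\mu$- and $\nu$-probabilities that $p1v_1\cdots v_B\sqsubseteq x_1\cdots x_t$. It vanishes for $t<t_0$ and equals $X(a-B)$ for $t_a\le t<t_{a+1}$. Given $x_1,\dots,x_{t_a}$, the mean of $t_{a+1}-t_a$ is $2s$. Hence
$$\sum_t\mathbf E|\Phi(t)|^r=2s\sum_y\mathbf E|X(y)|^r.$$
If $p'\not\sqsubseteq x_1\cdots x_n$, then $f_\mu=f_\nu=0$. Otherwise its rightmost span is $x_{t+1}\cdots x_n$ for some $t$, and $f_\mu-f_\nu=\Phi(t)$. For fixed $t$ this event is independent of $\Phi(t)$. Its probability is $s^{-1}\Pr[\mathrm{Bin}(n-t-1,1/s)=|p'|-1]$, which is at most $C/\sqrt n$ because $|p'|\ge L/4$. ■

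**Lemma 3** *There is $c_0>0$ such that, if $gN\ge L/32$, every hypothesis has error at most $c_0/\sqrt g$ for at most a fraction $2^{-N/2}$ of the patterns $u(w)$.*

**Proof** Two such patterns have labels that disagree with probability at most $2c_0/\sqrt g$. Delete their common suffix $p'$ and apply Lemma 1 with $K=4$. The remaining strings satisfy $\delta\le Cc_0^2n/g\le\theta N$, where $\theta$ can be made arbitrarily small by the choice of $c_0$. By (1), there are at most $(Cg/\theta)^{2\theta N}\le g^{N/2}$ such patterns, out of $g^N$. ■

### 3.2 The Effect of One Mark

For random sequences $X=(X(y))_{y\in\mathbb Z}$ we use the inner product $\langle X,Y\rangle=\sum_y\mathbf E X(y)Y(y)$ and its norm. Call $X$ *$a$-adapted* if each $X(y)$ is determined by the bits $\xi_t$ with $t\le a+y$. Put $\sigma_t=1-2\xi_t$ and define
$$AX(y)=\tfrac12\big(X(y)+X(y-1)\big),\qquad\nabla X(y)=X(y)-X(y-1),$$
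$$S_jX(y)=\sigma_{j+y}X(y),\qquad T_jX(y)=X(y-\xi_{j+y}).$$
Then $T_j=A+\frac12S_j\nabla$, and $\|AX\|^2+\frac14\|\nabla X\|^2=\|X\|^2$.

The operators $A$ and $\nabla$ preserve $a$-adaptedness, and $S_j$ preserves norms. The space of $a$-adapted sequences of finite norm and its images under $S_{a+1},S_{a+2},\dots$ are mutually orthogonal, since each $S_j$ introduces a fresh sign. In particular, $T_j$ is an isometry on this space when $j>a$.

We have $D_i\le y$ exactly when $D_{i-1}\le y-\xi_{w_i+y}$. Thus $F_i^w=T_{w_i}F_{i-1}^w$, and $F_i^w$ is $w_i$-adapted.

Now let $\mu$ be a distribution. For $j\in W_i$, let $\beta_j$ be the conditional probability of $w_i=j$ given $w_1,\dots,w_{i-1}$, and put
$$\overline T_i=\frac1g\sum_{j\in W_i}T_j,\qquad G_j=\mathbf E_{w\sim\mu}\big[(\beta_j-1/g)\,\rho^w_{i-1}\big].$$
Averaging the recursion for $F_i^w$ gives
$$F_i^\mu=\overline T_iF_{i-1}^\mu+\frac12\sum_{j\in W_i}S_jG_j,\qquad\sum_{j\in W_i}G_j=0.\tag{3}$$
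If $X$ and the $Y_j$ have finite norm and are $(\min W_i-1)$-adapted, orthogonality gives
$$\Big\|\overline T_iX+\frac12\sum_{j\in W_i}S_jY_j\Big\|^2=\|X\|^2-\frac14\|\nabla X\|^2+\frac14\sum_{j\in W_i}\Big\|\frac{\nabla X}g+Y_j\Big\|^2.\tag{4}$$

### 3.3 Random Marks Spread the Delay

The remaining lemmas of this section concern only the windows, which may lie anywhere in $\mathbb Z$. Call a sequence of at most $n$ windows *admissible* if either $g=2$ and successive windows are adjacent, or $g\ge\log^3n$. This property survives reflection and passage to a consecutive subsequence.

**Lemma 4** *For admissible windows and $0\le r\le N$, we have $\mathbf E\max_y\rho_r^U(y)\le C/\sqrt{r+1}$.*

**Proof** Suppose first that $g=2$. We may take $W_i=\{2i-1,2i\}$ for all $i\ge1$. Given $\xi$, the positions $2i+D_i$ form a Markov chain. From $a$, it advances by $2+\xi_{a+1}$ or $2+\xi_{a+2}$, with equal probabilities.

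Consider the cells $[10b,10b+10)$ for $0\le b<\lfloor r/5\rfloor$. Call a cell *active* if $\xi$ alternates on it and, from its first position in the cell, the chain takes steps $(2,2,2)$ or $(3,3)$. In an alternating cell these routes have probabilities $1/8$ and $1/4$. They stay in the cell and have the same endpoint. The number $M$ of active cells is therefore $\mathrm{Bin}(\lfloor r/5\rfloor,3\cdot2^{-12})$.

Condition on $\xi$, on the active cells, and on the trajectory except for the choices between these routes. This determines whether a given position $a\ge2r$ is visited. If it is, the time of the visit is a constant plus $\mathrm{Bin}(M,1/3)$. Hence $\max_y\rho_r^U(y)\le C\,\mathbf E[(M+1)^{-1/2}\mid\xi]$. Taking expectations proves this case.

Now suppose that $g\ge\log^3n$, and write $\rho_i=\rho_i^U$. Let $b_m$ be the mass function of $\mathrm{Bin}(m,1/2)$, so that $b_m\le(m+1)^{-1/2}$. Put
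$$b'_m(e)=\tfrac12\big(b_{m-1}(e)-b_{m-1}(e-1)\big)=b_m(e)\frac{m-2e}m.$$
With $0/0=0$, we have $\sum_eb'_m(e)^2/b_m(e)=1/m$. Telescoping $\mathbf E_w b_{r-i}(y-D_i)$ over $i$ yields
$$\rho_r(y)-b_r(y)=\sum_t\sigma_t\alpha_t,\qquad \alpha_t=\frac1g\sum_{i=1}^r\sum_{j\in W_i}\rho_{i-1}(t-j)\,b'_{r-i+1}(y-t+j).$$
Define $\tilde\alpha_t$ by replacing $\rho_{i-1}$ with $\min(\rho_{i-1},2/\sqrt i)$ in this formula. It depends only on bits before $t$.

We claim that $\sum_{i}\sum_{j\in W_i}b_{r-i+1}(y-t+j)\le1$. Indeed, let $Z_m$ be the partial sums of a sequence of fair bits. The quantity $Z_{r-i+1}-j$ strictly decreases as $j$ runs through the windows, so it equals $y-t$ at most once.

By Cauchy–Schwarz, $\tilde\alpha_t^2$ is therefore at most the deterministic quantity
$$\frac1{g^2}\sum_{i=1}^r\sum_{j\in W_i}\frac4i\cdot\frac{b'_{r-i+1}(y-t+j)^2}{b_{r-i+1}(y-t+j)}.$$
The sum of these bounds over $t$ is
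$$\frac4g\sum_{i=1}^r\frac1{i(r-i+1)}\le\frac{8(1+\log n)}{g(r+1)}.$$
Azuma's inequality gives $\sum_t\sigma_t\tilde\alpha_t\le(r+1)^{-1/2}$, except with probability $\exp(-g/(16(1+\log n)))\le n^{-4}$.

With probability at least $1-2n^{-2}$, this holds for all $1\le r\le N$ and $0\le y\le r$. On that event, induction on $r$ shows that truncation changes nothing and that $\rho_r\le2/\sqrt{r+1}$. ■

### 3.4 The Cost of Biasing the Marks

Let $\mathrm{KL}(\mu)$ be the relative entropy of $\mu$ with respect to $U$. Let $d_i$ be the expected relative entropy of $(\beta_j)_{j\in W_i}$ with respect to the uniform distribution on $W_i$. By the chain rule, $\sum_id_i=\mathrm{KL}(\mu)$. To *resample* a set of marks is to replace them by independent uniform marks.

The next lemma uses the chain rule in the manner of Marton (1986). The point is that a bias in one mark is costly only where the biased walk meets the resampled one.

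**Lemma 5** *Let the windows be admissible, and obtain $\nu$ from $\mu$ by resampling $w_{a+1},\dots,w_N$. Then*
$$\|F_N^\mu-F_N^\nu\|^2\le C\sum_{i>a}\frac{d_i}{\sqrt{i-a}}.$$
*For some $0\le a\le N/2$, the right side is at most $C\,\mathrm{KL}(\mu)/\sqrt N$.*

**Proof** Put $X_i=F_i^\mu-F_i^\nu$, so that $X_a=0$. Fix $i>a$, and abbreviate $\rho=\rho^\mu_{i-1}$ and $\rho'=\rho^\nu_{i-1}$. By (3) and (4),
$$4\big(\|X_i\|^2-\|X_{i-1}\|^2\big)=\sum_{j\in W_i}\|G_j\|^2-(1-1/g)\|\rho-\rho'\|^2.$$
Let $\theta(w)=\sum_{j\in W_i}(\beta_j-1/g)^2\le1-1/g$, and let $\eta=\mathbf E_{w\sim\mu}[\theta(w)\rho_{i-1}^w]$. For every $\xi$ and $y$, we have $\eta\le(1-1/g)\rho$, and Cauchy–Schwarz gives $\sum_jG_j^2\le\rho\eta$. Consequently, where $\rho>0$,
$$\sum_jG_j^2-(1-1/g)(\rho-\rho')^2\le\frac\eta\rho\big(\rho^2-(\rho-\rho')^2\big)\le2\eta\rho'.$$
Where $\rho=0$, the left side is nonpositive. For every $\xi$, Pinsker's inequality gives $\sum_y\eta(y)=\mathbf E_\mu\theta\le2d_i$. Hence
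$$\|X_i\|^2-\|X_{i-1}\|^2\le d_i\,\mathbf E\max_y\rho'(y).$$

Given $w_1,\dots,w_a$ and $D_a$, the subsequent marks of $\nu$ are uniform, and the bits they can read are independent and fair. Lemma 4 therefore gives $\mathbf E\max_y\rho'(y)\le C/\sqrt{i-a}$. Summing over $i$ proves the first assertion. Averaging its right side over $0\le a\le N/2$ proves the second. ■

**Lemma 6** *Let the windows be admissible and let $d\ge1$. If a nonnegative measure $\lambda$ of total mass $|\lambda|$ satisfies $\lambda\le e^dU$, then*
$$\|\rho_N^\lambda\|\le C\sqrt d\,N^{-1/4}|\lambda|+e^{-d}.$$

**Proof** If $|\lambda|\le e^{-d}$, use $\|\rho_N^\lambda\|\le|\lambda|$. Otherwise $\mu=\lambda/|\lambda|$ has $\mathrm{KL}(\mu)\le2d$. Choose $a\le N/2$ and $\nu$ as in Lemma 5. As in its proof, $\|\rho_N^\nu\|^2\le\mathbf E\max_y\rho_N^\nu(y)\le C/\sqrt N$. Now use $\|\rho_N^\mu\|\le\|\rho_N^\nu\|+2\|F_N^\mu-F_N^\nu\|$. ■

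## 4. Coarser Tolerance Requires Exponentially Many Queries

### 4.1 The Lower Bound

We average over the targets on which a query is unusually large, as in the arguments of Szörényi (2009) and Feldman (2017).

**Theorem 7** *There are $\varepsilon_0,c>0$ such that, for every $\tau>0$, learning patterns of length $\lfloor n/s\rfloor$ to error $\varepsilon_0$ under the uniform distribution requires at least $\frac14\exp(c\tau^2n)$ queries of tolerance $\tau$.*

**Proof** Use a frame with $N=\lfloor L/12\rfloor$ adjacent windows of size two and $B=2N$. Take $p,p'$ to be strings of zeros of nearly equal length. We first show that every distribution $\mu$ satisfies
$$\mathbf E(f_\mu-f_U)^2\le C\,\mathrm{KL}(\mu)/n.\tag{5}$$
Choose $a\le N/2$ and $\nu$ as in Lemma 5. Lemma 2 gives $\mathbf E(f_\mu-f_\nu)^2\le C\,\mathrm{KL}(\mu)/n$.

To compare $\nu$ with $U$, reverse the frame. The first $N-a\ge N/2$ marks of the reversed $\nu$ are independent and uniform, so their $d_i$ vanish. Applying Lemma 5 with all marks resampled, and then Lemma 2, gives $\mathbf E(f_\nu-f_U)^2\le C\,\mathrm{KL}(\nu)/n$. Since $\mathrm{KL}(\nu)\le\mathrm{KL}(\mu)$, we obtain (5).

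Fix a query with value $Q(w)$. If the set where $Q-\mathbf E_UQ>\tau$ has probability $e^{-d}$, the uniform distribution on that set has relative entropy $d$. By (2) and (5), $\tau\le C\sqrt{d/n}$. The same applies to $-Q$, so
$$\Pr_w\big[|Q(w)-\mathbf E_UQ|>\tau\big]\le2e^{-c\tau^2n}.$$

Let the oracle answer $\mathbf E_UQ$ whenever this is permitted, and answer $Q(w)$ otherwise. Fix the coins of an algorithm making at most $q$ queries, and consider the run in which every answer is $\mathbf E_UQ$. The actual run agrees with this one for all but a fraction $2qe^{-c\tau^2n}$ of the targets. By Lemma 3, its hypothesis has error at most $\varepsilon_0=c_0/\sqrt2$ for at most a fraction $2^{-N/2}$ of them. Averaging over the coins gives $2/3\le2qe^{-c\tau^2n}+2^{-N/2}$. ■

### 4.2 A Nearly Matching Algorithm

With coarse answers we cannot be sure of any one symbol. We instead maintain an approximate prefix and revise it at every step. Candidates are compared by the minimum distance method of Yatracos (1985).

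**Theorem 8** *For every fixed $\varepsilon>0$ there are $\tau_0,C_\varepsilon>0$ with the following property. For large $n$ and $n^{-1/2}\le\tau\le\tau_0$, patterns of any known length $L$ can be properly learned to error $\varepsilon$ under the uniform distribution with $\exp(C_\varepsilon\tau^2n\log(1/\tau))$ queries of tolerance $\tau$.*

**Proof** Let $K\ge4$ be a large constant depending on $\varepsilon$. If $|L-n/s|>K\sqrt n$, Chebyshev's inequality shows that every pattern of length $L$ has error at most $1/K^2$. Assume otherwise, and put $k=\lceil4\tau^2n/c_K^2\rceil$, with $c_K$ from Lemma 1. For small $\tau_0$ we have $k\le n$.

For $\ell=0,1,\dots,\lfloor(1-1/K)L\rfloor$, we maintain $v\in\Sigma^\ell$ such that $\Delta(v,u_1\cdots u_\ell)\le2\tau$. Lemma 1 then gives $\delta(v,u_1\cdots u_\ell)\le k$. To advance, list all strings of length $\ell+1$ whose first $\ell$ symbols are within $\delta$-distance $k$ of $v$. This list contains the true prefix, and by (1) it has at most $s(3sn/k)^{2k}$ members.

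For each pair in the list, ask the query $\chi(x,y)=y\,\mathrm{sgn}(J_\zeta-J'_\zeta)$ formed from their counters. If the first member is the true prefix, its value is $\mathbf E[H(\zeta,J_\zeta)\,\mathrm{sgn}(J_\zeta-J'_\zeta)]$. The second member makes the analogous prediction with $H(\zeta,J'_\zeta)$. The two predictions differ by exactly their $\Delta$-distance.

Select a candidate all of whose predictions are within $\tau$ of the answers. The true prefix qualifies, and any candidate that qualifies is within $\Delta$-distance $2\tau$ of it. This maintains the invariant. The total number of queries is at most $ns^2(3sn/k)^{4k}$, which has the required order.

Finally, pad $v$ to a pattern $u'$ of length $L$. Let $\zeta$ be the stopping time for the final $v$ and the true prefix. For either $u$ or $u'$, write $f$ for the label and $H_t$ for its conditional expectation at time $t$. Put $t^*=\lfloor(1-2/K)n\rfloor$. We have $\Pr[\zeta<t^*]=o(1)$, and $H_t(1-H_t)$ is a supermartingale. Thus
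$$\mathbf E|f-H_\zeta|=2\,\mathbf EH_\zeta(1-H_\zeta)\le2\,\mathbf EH_{t^*}(1-H_{t^*})+o(1).$$
The main term on the right is the probability that the threshold $L-J_{t^*}$ separates two independent $\mathrm{Bin}(n-t^*,1/s)$ variables. Their expected distance is $O(\sqrt{n/K})$, and each value of $J_{t^*}$ has probability $O(n^{-1/2})$. Hence
$$\Pr[f_u\ne f_{u'}]\le2\tau+CK^{-1/2}+o(1),$$
which is at most $\varepsilon$ for large $K$ and small $\tau_0$. ■

## 5. Learning Near the Threshold Requires Many Rounds

**Theorem 9** *There is $c>0$ with the following property. Let $0<\tau\le n^{-1/2}$, $q\ge1$ and $d=10\log(qn)$. Suppose that an algorithm learns patterns of length $\lfloor n/s\rfloor$ under the uniform distribution to error at most $c\tau\sqrt n/d^{5/2}$, using at most $q$ queries of tolerance $\tau$. Then it uses at least $c\tau^6n^4/d^{15}$ rounds.*

For $\tau=\Theta(n^{-1/2})$ and polynomial $q$, the bound is $\Omega(n/\log^{15}n)$. It applies in particular to exact identification.

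The proof uses wide windows. A small bias spread over many such windows has little effect. A large bias can occur at only a few positions, and its effect is blurred by the unknown marks between those positions and the end of the pattern. We first prove a lemma that quantifies this blurring. The backward walk in its proof is the usual dual of a system of coalescing walks (see Tóth and Werner, 1998).

**Lemma 10** *Take $k$ admissible windows lying entirely above $a+k$. For marks $z=(z_1,\dots,z_k)$ in them, put $T_z=T_{z_k}\cdots T_{z_1}$. Let $\mu\le e^dU$ be a distribution on $z$, where $d\ge1$. Fix $j\le a$ and $m\ge0$, and let each $Y_z$ be $(j-1)$-adapted with $\|Y_z\|\le1$. Then*
$$\big\|\mathbf E_{z\sim\mu}T_zA^mS_jY_z\big\|\le C\sqrt d\,k^{-1/4}\,\mathbf E_{z\sim\mu}\|Y_z\|+e^{-d}.$$

**Proof** The operator $A^m$ is a convex combination of shifts. It therefore suffices to replace $A^mS_jY_z$ by $X_z(y)=\sigma_{j+y-b}Y_z(y-b)$, for a fixed $b\ge0$. These sequences are $a$-adapted. Moreover, $\mathbf EX_z(y)X_{z'}(y')=0$ for $y\ne y'$, because the later sign is independent of the other factors.

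Unwinding the definition gives $T_zX(y)=X(y-e_z(y))$. Here $e_z(y)$ is computed by starting from $e=0$ and adding $\xi_{z_i+y-e}$ for $i=k,\dots,1$. This is the delay of the reflected marks $-z_k,\dots,-z_1$ with respect to the bits $(\xi_{y-t})_t$. In particular, the joint law of $e_z(y)$ and $e_{z'}(y)$ does not depend on $y$.

The computation reads only bits above $a+y$. The two delays are thus independent of all values of $X_z$ and $X_{z'}$ at arguments at most $y$. It follows that
$$\langle T_zX_z,T_{z'}X_{z'}\rangle=\Pr[e_z(0)=e_{z'}(0)]\,\langle Y_z,Y_{z'}\rangle.$$
Let $\lambda$ be the reflection of the measure $\mu(z)\|Y_z\|$. Summing over $z,z'$ and using Cauchy–Schwarz gives $\|\mathbf E_zT_zX_z\|^2\le\|\rho_k^\lambda\|^2$. Lemma 6 completes the proof. ■

**Lemma 11** *Consider a frame with $g\ge\log^3n$, and put $k=g^2$. Suppose that $N\ge4k$ is even, and that at least $k$ integers lie between $W_k$ and $W_{k+1}$ and between $W_{N-k}$ and $W_{N-k+1}$. Let $\mu\le e^dU$ be a distribution, where $d\ge10\log n$. Obtain $\nu$ by resampling all marks except the first $k$ and the last $k$. Then*
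$$\mathbf E|f_\mu-f_\nu|\le\frac{Cd^{5/2}}{\sqrt{gn}}.$$

**Proof** Put $M=N-k$. It suffices to prove the bound when only $w_{N/2+1},\dots,w_M$ are resampled. Indeed, resampling preserves the bound $e^dU$, and a second application in the reversed frame resamples $w_{k+1},\dots,w_{N/2}$. Let $\nu$ now denote the result of the first step.

Write $z$ for the last $k$ marks. Let $\mu_z,\nu_z$ be the conditional laws of the first $M$ marks given $z$. Then
$$X:=F_N^\mu-F_N^\nu=\mathbf E_{z\sim\mu}T_zX_z,\qquad X_z=F_M^{\mu_z}-F_M^{\nu_z}.$$
Call $z$ *typical* if $\mu(z)\ge e^{-d}g^{-k}$. For typical $z$ we have $\mu_z\le e^{2d}U$. The other values have total probability at most $e^{-d}$, and contribute at most $ne^{-d}$ to $\|X\|$. Below we absorb errors of order $ne^{-d}\le n^{-9}$ into the constants.

Fix a typical $z$, and define $\beta_j$ and $G_{z,j}$ from $\mu_z$ as in Section 3.2. Solving (3) gives
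$$X_z=\frac12\sum_{i=N/2+1}^M\ \sum_{j\in W_i}\overline T_M\cdots\overline T_{i+1}S_jG_{z,j}.\tag{6}$$
Put $\gamma_j=\mathbf E_{\mu_z}|\beta_j-1/g|$. Apply Lemma 6 to the first $i-1\ge N/2$ marks, with $\mu_z$ weighted by $|\beta_j-1/g|$. This gives
$$\|G_{z,j}\|\le C\sqrt d\,N^{-1/4}\gamma_j+e^{-2d}.\tag{7}$$
Also $\|G_{z,j}\|\le1$.

Let $h_j=\mathbf E_{\mu_z}(\sqrt{\beta_j}-g^{-1/2})^2$. Squared Hellinger distance is at most relative entropy, so the chain rule gives $\sum_jh_j\le2d$. By Cauchy–Schwarz,
$$\gamma_j^2\le h_j\,\mathbf E_{\mu_z}(\sqrt{\beta_j}+g^{-1/2})^2\le2h_j(\gamma_j+2/g).$$
Call an index $j$ in (6) *light* if $\gamma_j\le2/g$, and *heavy* otherwise. Light indices satisfy $\gamma_j^2\le8h_j/g$, and heavy ones satisfy $\gamma_j\le4h_j$. Together with (7), this yields
$$\sum_{j\text{ light}}\|G_{z,j}\|^2\le\frac{Cd^2}{g\sqrt N},\qquad\sum_{j\text{ heavy}}\|G_{z,j}\|\le\frac{Cd^{3/2}}{N^{1/4}}.\tag{8}$$

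Since $g\ge2$, identity (4) implies
$$\Big\|\overline T_iY+\frac12\sum_{j\in W_i}S_jY_j\Big\|^2\le\|Y\|^2+\frac12\sum_{j\in W_i}\|Y_j\|^2\tag{9}$$
under the same adaptedness conditions. Iterating (9) shows that the light terms of (6) sum to a sequence of norm at most $Cd\,g^{-1/2}N^{-1/4}$.

In each heavy term we replace $\overline T_M\cdots\overline T_{i+1}$ by $A^{M-i}$. To bound the error, put $Y=S_jG_{z,j}$ and $E_m=\overline T_{i+m}\cdots\overline T_{i+1}Y-A^mY$. Then $E_0=0$ and
$$E_{m+1}=\overline T_{i+m+1}E_m+\frac12\sum_{j'\in W_{i+m+1}}S_{j'}\frac{\nabla A^mY}g.$$
By (9) and the identity $\|\nabla A^mY\|^2=4\|A^mY\|^2-4\|A^{m+1}Y\|^2$, every $E_m$ satisfies $\|E_m\|^2\le2\|Y\|^2/g$. By (8), all replacements together cost at most $Cd^{3/2}g^{-1/2}N^{-1/4}$ in norm. Applying the isometry $T_z$ and averaging over $z$ preserves this bound and the bound on the light terms.

It remains to average the modified heavy terms. For each $j\in W_i$ occurring in (6), set $Y_{z,j}=G_{z,j}$ if $z$ is typical and $j$ is heavy for $z$, and set $Y_{z,j}=0$ otherwise. Apply Lemma 10 with $a=\max W_M$, and sum over $j$. Using (8) and $k=g^2$, we obtain
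$$\sum_{i}\sum_{j\in W_i}\big\|\mathbf E_zT_zA^{M-i}S_jY_{z,j}\big\|\le C\sqrt d\,k^{-1/4}\frac{d^{3/2}}{N^{1/4}}+ne^{-d}\le\frac{Cd^2}{\sqrt g\,N^{1/4}}.$$
Consequently $\|X\|\le Cd^2g^{-1/2}N^{-1/4}$.

Finally, $X$ vanishes outside $[0,N)$, and $D_N$ has law $\mathrm{Bin}(N,1/2)$ for every $w$. By Hoeffding's inequality, the values $y$ with $|y-N/2|>\sqrt{Nd}$ contribute at most $ne^{-d}$ to $\sum_y\mathbf E|X(y)|$. Cauchy–Schwarz on the other values gives
$$\sum_y\mathbf E|X(y)|\le C(Nd)^{1/4}\|X\|+ne^{-d}\le Cd^{5/2}/\sqrt g.$$
Lemma 2 with $r=1$ finishes the proof. ■

We now prove Theorem 9. The oracle reveals a little more of the target in each round, a strategy familiar from lower bounds for parallel optimization (Nemirovski, 1994).

**Proof** For a large constant $C_1$, put
$$g=\Big\lceil\frac{C_1d^5}{\tau^2n}\Big\rceil,\qquad k=g^2,\qquad m=4\Big\lfloor\frac L{32g^3}\Big\rfloor.$$
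Then $g\ge\log^3n$. By choosing $c$ small, we may assume that the required error is at most $c_0/\sqrt g$. We show that more than $m/4$ rounds are needed. This gives at least $L/(32g^3)$ rounds, which implies the theorem. If $m=0$, the assertion follows from Theorem 7, since at least one query is needed. Assume that $m\ge4$.

Form $m$ groups, each consisting of $k$ adjacent windows followed by $k$ indices that belong to no window. The part of the pattern between $p$ and $p'$ has length $1+mk(2g+3)\le1+3L/8$. We can therefore complete the frame with strings of zeros $p,p'$. Choose $w$ uniformly, and let $O_t$ denote the marks in the first $t$ and last $t$ groups. Once $O_t$ is fixed, these groups can be absorbed into $p$ and $p'$. For $t\le m/4$, what remains is a frame with independent uniform marks.

Suppose that the algorithm uses at most $m/4$ rounds, and fix its coins. Consider the *ideal run*, in which a query of value $Q$ asked in round $t$ receives the answer $\mathbf E[Q\mid O_t]$. The queries of round $t$ in this run depend only on $O_{t-1}$.

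Condition on $O_{t-1}$. The remaining frame has an even number of groups, at least four, and satisfies the hypotheses of Lemma 11. Suppose that for one of the queries the event $Q-\mathbf E[Q\mid O_t]>\tau$ has probability at least $e^{-d}$. Let $\mu$ be uniform on this event, and let $\nu$ be as in Lemma 11. Then $\mathbf E_\nu Q=\mathbf E_\mu\mathbf E[Q\mid O_t]$, so (2) gives
$$\tau<\mathbf E_\mu Q-\mathbf E_\nu Q\le\frac{Cd^{5/2}}{\sqrt{gn}}.$$
This is impossible for large $C_1$. The same reasoning applies to $-Q$. Summing over the queries, every answer in the ideal run is permitted, except with probability at most $2qe^{-d}=o(1)$.

Let the actual oracle give the ideal answer whenever it is permitted, and the exact value otherwise. The hypothesis of the ideal run depends only on $O_{m/4}$. Given these marks, there remain $N=mk/2$ windows, with $gN\ge L/32$. By Lemma 3, the hypothesis has the required error with probability at most $2^{-N/2}=o(1)$. Averaging over the coins, the algorithm succeeds with probability $o(1)$, a contradiction. ■

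## 6. Discussion

Under the uniform distribution, the tolerance $n^{-1/2}$ is essentially the coarsest at which polynomially many statistical queries can learn shuffle ideals. At that tolerance, exact identification, and even learning to inverse polylogarithmic error, takes a nearly linear number of rounds. These conclusions concern the SQ model. They do not limit algorithms that inspect individual examples.

Several questions remain. Theorems 7 and 8 differ by a factor $\log(1/\tau)$ in the exponent. Theorem 9 uses wide windows, and we do not know whether it holds for constant error. It also gives no nontrivial bound for $\tau\le n^{-2/3}$, a range that includes the tolerance of order $\varepsilon/n$ in Theorem 5 of Angluin et al. (2013). We leave open whether some smaller inverse polynomial tolerance allows every shuffle ideal to be learned with polynomially many queries in polylogarithmically many rounds.
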